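# When do second-order mollified derivatives at a point force a minimum?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the mollified derivatives of a function at one point force that point to be a local minimizer. Consider locally Lipschitz, Clarke regular functions of at least two variables. In this class the derivatives in a single direction force a minimum exactly when the upper first-order derivative is nonnegative and, in every nonzero critical direction, the lower second-order derivative is positive and the upper one is finite. In particular, the value $+\infty$ in every direction is not enough. For strongly semicontinuous functions with vanishing first-order derivatives, the derivatives in two directions $d,v$ force a minimum exactly when the lower one is positive for every $d\neq0$ and all $v$ near $d$. This test extends to polyhedral constraints, where it is sufficient for strongly semicontinuous functions and best possible for $\mathcal C^1$ functions.

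**Keywords:** Mollified derivatives, Sufficient optimality conditions, Clarke regularity, Strong semicontinuity.

## 1 Introduction

In this paper we study what the second-order mollified derivatives of Crespi, La Torre and Rocca [5] reveal when they are known at one point only. These derivatives continue the first-order theory of Ermoliev, Norkin and Wets [6]. The necessary conditions of [5] involve only the candidate point $x_0$. The sufficient ones require $\underline{\mathcal D}^2f(x_0+td';d')>0$ for all small $t>0$ and all $d'$ near a critical direction $d$. It is natural to ask whether these neighbouring points can be dispensed with, and what the best test at $x_0$ alone would be.

For $\mathcal C^{1,1}$ functions the derivatives reduce to those of Hiriart-Urruty, Strodiot and Nguyen [9], and pointwise positivity at a stationary point suffices; see Klatte and Tammer [11] and Cominetti and Correa [4]. Tests with Dini-type derivatives were given by Ginchev, Guerraggio and Rocca [7] for $\mathcal C^{1,1}$ functions, and by Bednařík and Pastor [2] for $\ell$-stable functions. These results assume a Lipschitz-type property of the first derivative. No such assumption is needed when the direction moves inside the limit, as in Rockafellar and Wets [15, Theorem 13.24] and Ivanov [10]; see also Rockafellar [14].

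In a mollified derivative the direction is fixed and the base point moves. The inequality $\underline{\mathcal D}^2f(x_0;d)>0$ expresses strong convexity on *all* lines parallel to $d$, in a neighbourhood of $x_0$ that depends on $d$. This is much stronger than minimality on the line through $x_0$, so Peano's classical example does not decide the question.

We say that some derivatives of $f$ at $x_0$ *force a minimum*, within a class of functions, if every function of the class with the same derivatives has a local minimum at $x_0$. We prove two characterizations.

i) Within the locally Lipschitz functions on $\mathbb R^m$, $m\geq2$, that are Clarke regular at $x_0$, the derivatives in one direction force a minimum if and only if $\overline{\mathcal D}f(x_0;\cdot)\geq0$ and
$$0<\underline{\mathcal D}^2f(x_0;d)\leq\overline{\mathcal D}^2f(x_0;d)<+\infty\quad\text{whenever } d\neq0,\ \overline{\mathcal D}f(x_0;d)=0 .$$
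Thus infinite positive curvature destroys the test. There is even a semialgebraic function with zero first-order derivatives, with $\underline{\mathcal D}^2f(x_0;d)=+\infty$ for all $d\ne0$, and with no local minimum at $x_0$.

ii) Within the strongly semicontinuous functions whose first-order derivatives vanish at $x_0$, the derivatives in two directions force a minimum if and only if
$$\underline{\mathcal D}^2f(x_0;d,v)>0\quad\text{for every } d\neq0\text{ and all } v\text{ near } d .$$
Here infinite values are allowed. The derivatives in two directions are defined in [5] but do not enter its optimality conditions.

To our knowledge, neither the two tests nor their optimality has been established before.

Section 2 contains preliminaries, and section 3 determines which functions occur as second-order derivatives at a point. Section 4 proves i) and ii), and section 5 extends ii) to polyhedral constraints.

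## 2 Preliminaries

All functions $f:\mathbb R^m\to\mathbb R$ are locally integrable, and we take $x_0=0$. Fix nonnegative $\mathcal C^2$ mollifiers $\psi_n$ of integral one, with supports shrinking to $0$, and put $f_n=f*\psi_n$. The Hessian is denoted by $H$. Symmetric matrices carry the trace inner product and its norm. We write $A[d,v]=d^\top Av$ and $d\odot v=\frac12(dv^\top+vd^\top)$.

**Definition 1 ([5, 6])** *The lower mollified derivatives of $f$ at $0$ are*
$$\underline{\mathcal D}f(0;d)=\inf_{x_n\to0}\liminf_{n\to\infty}\nabla f_n(x_n)^\top d,\qquad \underline{\mathcal D}^2f(0;d,v)=\inf_{x_n\to0}\liminf_{n\to\infty}Hf_n(x_n)[d,v].$$
*The upper ones are $\overline{\mathcal D}f(0;d)=-\underline{\mathcal D}f(0;-d)$ and $\overline{\mathcal D}^2f(0;d,v)=-\underline{\mathcal D}^2f(0;d,-v)$. When $v=d$ the second direction is omitted.*

We call $f$ *strongly semicontinuous* if it is lower or upper semicontinuous and every $x$ is a limit of continuity points $x_k$ with $f(x_k)\to f(x)$. We use the following fact ([6]; [5, Theorems 2 and 3]). In the lower semicontinuous case, $\liminf f_n(x_n)\geq f(x)$ for every $x_n\to x$, and $f_n(x_n)\to f(x)$ for some such sequence. The upper semicontinuous case is symmetric.

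A statement about $(n,x)$ holds *eventually* if there is $j$ such that it holds for all $n\geq j$ and $|x|\le1/j$. For a symmetric matrix $S$ put
$$\mathcal A_j(f)=\{Hf_n(x): n\geq j,\ |x|\leq1/j\},\qquad \beta_f(S)=\sup_j\inf_{A\in\mathcal A_j(f)}\langle A,S\rangle . \tag{1}$$
Then $\underline{\mathcal D}^2f(0;d,v)=\beta_f(d\odot v)$. The set $\{\beta_f>-\infty\}$ is a convex cone, on which $\beta_f$ is positively homogeneous and superadditive.

**Proposition 1** *The number $\beta_f(S)$ is the supremum of the reals $c$ such that $\langle Hf,S\rangle\geq c$ near $0$ in the sense of distributions. The analogous statement holds for $\underline{\mathcal D}f(0;d)$.*

**Proof:** An inequality that holds eventually for $f_n$ passes to $f$, since $f_n\to f$ in $L^1_{loc}$. Conversely, convolving a distributional inequality with $\psi_n\geq0$ shows that it holds eventually for $f_n$. □

**Remark 1** The derivatives therefore do not depend on the mollifiers, contrary to what is suggested in [5, Remark 6]. For this reason we omit $\psi$ from the notation.

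Suppose that $f$ is Lipschitz near $0$. Then $h=\overline{\mathcal D}f(0;\cdot)$ is Clarke's derivative, that is, the support function of Clarke's gradient $\partial f(0)$ [3, 6]. For every $\varepsilon>0$,
$$f(x+y)-f(x)\leq h(y)+\varepsilon|y|\quad\text{for all small } x,y. \tag{2}$$
We call $f$ *regular* if it is Lipschitz near $0$ and $f(x)=f(0)+h(x)+o(|x|)$. This is Clarke regularity at $0$. Convex functions and $\mathcal C^1$ functions are regular. Adding a $\mathcal C^1$ function with zero gradient at $0$ preserves both regularity and $h$.

**Proposition 2**

*i) If $f$ is continuous near $0$ and $\underline{\mathcal D}^2f(0;d)>c$, then $f(td)\geq f(0)+t\,\overline{\mathcal D}f(0;d)+ct^2/2$ for small $t>0$.*

*ii) A strongly semicontinuous $f$ is regular if $\overline{\mathcal D}f(0;\cdot)=0$, or if $\underline{\mathcal D}^2f(0;d)>-\infty$ for all $d$.*

**Proof:** i) Let $t$ be small. For every $x_n\to0$ and large $n$ we have
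$$f_n(x_n+td)-f_n(x_n)\geq t\nabla f_n(x_n)^\top d+ct^2/2.$$
Take the upper limit and then the supremum over sequences.

ii) In the first case $\nabla f_n$ is eventually bounded. In the second there is $c$ such that, for large $n$, the functions $u_n=f_n+c|x|^2$ are convex in each coordinate on a fixed cube. They are subharmonic and bounded in $L^1$, hence uniformly bounded above on a smaller cube. A subsequence converges at some point $a$ close to $0$. Since $u_n(a)$ is at most the mean of $u_n$ over the vertices of any small coordinate box centred at $a$, this subsequence is also bounded below near $0$. By convexity in each coordinate it is equi-Lipschitz near $0$.

In both cases $f$ agrees almost everywhere near $0$ with a Lipschitz function. The two agree at the continuity points of $f$, and hence everywhere near $0$ by strong semicontinuity. The expansion of $f$ follows from (2) in the first case. In the second it follows from (2), i) and the Lipschitz property. □

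## 3 The range of second-order mollified derivatives

Let $\mathcal C^{1,1-}$ be the class of functions that are locally $\mathcal C^{1,\alpha}$ for every $\alpha<1$. We construct such functions with prescribed second-order derivatives, using a standard logarithmic cutoff. The corresponding realization theorem for compact convex sets of Jacobians is due to Bartl and Fabian [1].

**Lemma 1** *Let $A,A'$ be symmetric matrices, $\varepsilon>0$ and $0<\alpha<1$. There is $u\in\mathcal C^\infty$, supported in $\{|x|<\varepsilon\}$ and of $\mathcal C^{1,\alpha}$ norm at most $\varepsilon$, such that $u(x)=\frac12(A'-A)[x,x]$ near $0$ and $A+Hu(x)$ is everywhere within $\varepsilon$ of the segment joining $A$ and $A'$.*

**Proof:** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. The function $u_0(x)=\frac12\chi(\delta\log|x|)(A'-A)[x,x]$ has Hessian $\chi(\delta\log|x|)(A'-A)+O(\delta)$, uniformly in $x$. Fix $\delta$ small and take $u(x)=r^2u_0(x/r)$ with $r$ small. □

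**Lemma 2** *For every sequence $A_j$ of symmetric matrices there are radii $0<r_j\leq2^{-j}$ and $g\in\mathcal C^{1,1-}$, smooth off $0$, with $g(0)=0$, $\nabla g(0)=0$ and*
$$g(x)=\tfrac12A_j[x,x]\ \text{ for } |x|=r_j,\qquad \beta_g(S)\geq\liminf_j\langle A_j,S\rangle\ \text{ for all } S .$$

**Proof:** Put $r_1=1/2$. Given $r_j$, let $u_j$ come from Lemma 1 applied to $A_j,A_{j+1}$, with $\varepsilon=r_j$ and $\alpha=1-2^{-j}$. Choose $r_{j+1}\leq r_j/2$ so that $u_j$ is quadratic on $\{|x|\leq2r_{j+1}\}$. The function $g=\frac12A_1[x,x]+\sum_ju_j$ has the stated regularity and values.

On $\{|x|<r_J\}$, the Hessians of all sufficiently long partial sums are within $2^{-J}$ of the convex hull of $\{A_j:j\geq J\}$. The resulting lower bounds pass to $g$ in the sense of distributions, and Proposition 1 applies. □

The next lemma turns inequalities between derivatives into equalities.

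**Lemma 3** *Let $\mathcal A_1\supseteq\mathcal A_2\supseteq\cdots$ be nonempty sets of symmetric matrices, and put $\beta(S)=\sup_j\inf_{A\in\mathcal A_j}\langle A,S\rangle$. Let $g$ be of class $\mathcal C^2$ on an open set $\Omega$ whose closure contains $0$, and let $x_k\to0$. There is $u\in\mathcal C^{1,1-}$, vanishing at $0$ and at every $x_k$, with $\nabla u(0)=0$, such that*
$$\beta_{g+u}(S)=\beta(S)\quad\text{whenever}\quad\beta_g(S)\geq\beta(S).$$

**Proof:** Choose disjoint closed balls $E_j\subset\Omega\cap\{|x|<1/j\}$ that miss $0$ and all the $x_k$. Take them so small that $Hg$ stays on $E_j$ within $1/j$ of its value $G_j$ at the centre. In $E_j$ choose disjoint open balls $E_{ji}$, $i\geq1$, and let $(A_{ji})_i$ be a dense sequence in $\mathcal A_j$.

Apply Lemma 1 to $G_j,A_{ji}$, with $\alpha=1-2^{-i-j}$ and a sufficiently small $\varepsilon\leq2^{-i-j}$. After a translation we obtain $u_{ji}$ supported in $E_{ji}$. The sum $u=\sum u_{ji}$ has the required regularity and vanishing properties.

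Near the centre of $E_{ji}$, the Hessian of $g+u$ is within $1/j$ of $A_{ji}$. Every neighbourhood of $0$ contains $E_j$ for large $j$, so $\beta_{g+u}\leq\beta$.

Now let $c<c'<\beta(S)\leq\beta_g(S)$. Take a ball $W$ about $0$ on which $\langle Hg,S\rangle\geq c'$. Take $J$ such that, for $j\geq J$, we have $E_j\subset W$, $\langle A,S\rangle\geq c'$ on $\mathcal A_j$, and $2|S|/j\leq c'-c$. On $E_{ji}$, the Hessian of $g+u_{ji}$ is within $2/j$ of the segment joining $G_j$ and $A_{ji}$. Hence adding to $g$ finitely many $u_{ji}$ with $j\geq J$ gives a function $\tilde g$ with $\langle H\tilde g,S\rangle\geq c$ on $W$. The inequality passes to the infinite sum. The terms with $j<J$ all vanish on one neighbourhood of $0$, so $\beta_{g+u}(S)\geq c$. □

**Theorem 1**

*i) The functions $\beta_f$ are exactly the functions $\beta$ of Lemma 3.*

*ii) A function $q$ from the unit sphere to $[-\infty,+\infty]$ has the form $q(d)=\underline{\mathcal D}^2f(0;d)$ if and only if it is even and $\{q>c\}$ is an $F_\sigma$ set for every real $c$.*

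*In both cases one can take $f\in\mathcal C^{1,1-}$ with $\nabla f(0)=0$.*

**Proof:** i) One inclusion is (1). For the other, apply Lemma 2 to any sequence $A_j\in\mathcal A_j$, and then apply Lemma 3.

ii) By (1), the derivative is even and is a countable supremum of upper semicontinuous functions. This proves necessity.

Conversely, the hypothesis gives rationals $c_i$ and closed symmetric subsets $F_i$ of the sphere, possibly empty, with $q(d)=\sup\{c_i:d\in F_i\}$. Here $\sup\emptyset=-\infty$. The functions $q_j(d)=\sup\{c_i:i\leq j,\ d\in F_i\}$ are even, upper semicontinuous and bounded above, and they increase to $q$. Let $\mathcal A_j$ consist of the symmetric $A$ with $A[v,v]\geq q_j(v)$ for all unit $v$. If $c>q_j(d)$, then $cI+\lambda(I-dd^\top)\in\mathcal A_j$ for large $\lambda$. Hence $\inf_{A\in\mathcal A_j}A[d,d]=q_j(d)$, and i) applies. □

## 4 Unconstrained Optimization

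We consider the problem
$$P_1)\qquad\min_{x\in\mathbb R^m}f(x).$$

**Definition 2** *Two functions have the same* pure derivatives *if their derivatives $\overline{\mathcal D}(0;d)$, $\underline{\mathcal D}^2(0;d)$ and $\overline{\mathcal D}^2(0;d)$ agree for all $d$. They have the same* mixed derivatives *if $\overline{\mathcal D}(0;d)$ and $\underline{\mathcal D}^2(0;d,v)$ agree for all $d,v$.*

We begin with the pure derivatives.

**Theorem 2** *Let $f$ be regular and assume that:*

*a) $\overline{\mathcal D}f(0;d)\geq0$ for all $d$;*

*b) $0<\underline{\mathcal D}^2f(0;d)\leq\overline{\mathcal D}^2f(0;d)<+\infty$ for all $d\neq0$ with $\overline{\mathcal D}f(0;d)=0$.*

*Then there is $\gamma>0$ such that $f(x)\geq f(0)+\gamma|x|^2$ near $0$.*

**Proof:** Assume $f(0)=0$. Put $h=\overline{\mathcal D}f(0;\cdot)$, and let $N$ be the convex cone $\{h=0\}$. If $\overline{\mathcal D}^2f(0;d)<+\infty$, then Proposition 2 i) applied to $-f$ gives $f(td)\leq-th(-d)+O(t^2)$. Regularity yields $h(d)\leq-h(-d)$. So a) alone implies
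$$\overline{\mathcal D}^2f(0;d)<+\infty\quad\Longrightarrow\quad h(d)=h(-d)=0. \tag{3}$$
By b), $N$ is therefore a subspace.

By b) and polarization in a basis of $N$, the restrictions of $Hf_n(x)$ to $N$ are eventually bounded. A positive lower bound in one direction of $N$ thus extends to nearby directions of $N$. By compactness there are $c,C>0$ such that eventually
$$2c|z|^2\leq Hf_n(x)[z,z]\leq2C|z|^2\quad\text{for all } z\in N.$$
Hence $f$ is convex along the translates of $N$ near $0$. Since $\nabla f_n(0)^\top z\to0$, we also have $c|z|^2\leq f(z)\leq C|z|^2$ for small $z\in N$.

Choose $\kappa>0$ with $h(y)\geq\kappa|y|$ on $N^\perp$, and a Lipschitz constant $\Lambda>0$ for $f$. Fix $\theta\in(0,1)$ with $\theta\leq c\kappa/(8\Lambda C)$, and put $\varepsilon=\kappa\theta/6$. For small $y\in N^\perp$ and $z\in N$, convexity, regularity and (2) give
$$\begin{aligned}\theta f(y+z)&\geq(1+\theta)f(y)-f(y-\theta z)\\&\geq(1+\theta)\big(h(y)-\varepsilon|y|\big)-\big(C\theta^2|z|^2+h(y)+\varepsilon|y|\big).\end{aligned}$$
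This and the Lipschitz property yield, respectively,
$$f(y+z)\geq\tfrac\kappa2|y|-C\theta|z|^2,\qquad f(y+z)\geq c|z|^2-\Lambda|y| .$$
Adding $4\Lambda/\kappa$ times the first inequality to the second, we obtain $(1+4\Lambda/\kappa)f(y+z)\geq\Lambda|y|+\frac c2|z|^2$. □

**Remark 2** The splitting $N\oplus N^\perp$ is the $\mathcal U\mathcal V$-decomposition of Lemaréchal, Oustry and Sagastizábal [12]. Lewis [13] showed that, for regular functions, quadratic growth on $N$ and linear growth across it need not give a minimum. The extra ingredient above is convexity on the translates of $N$.

The following example is the main step towards the converse.

**Proposition 3** *Let $m\geq2$, and let $h:\mathbb R^m\to[0,\infty)$ be sublinear with $h(e)=0$ for some unit vector $e$. There is a regular $g$ with*
$$\overline{\mathcal D}g(0;\cdot)=h,\qquad\underline{\mathcal D}^2g(0;d)=+\infty\quad\text{for all } d\neq0,$$
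*and there are points $x_k\to0$ with $g(x_k)<g(0)$, near each of which $g$ is smooth. If $h$ is semialgebraic, so is $g$ near $0$.*

**Proof:** It suffices to define $g$ on a small ball, since it can then be extended with a cutoff. Fix a unit vector $e'\perp e$ and put
$$t=e^\top x,\qquad z=e'^\top x,\qquad\sigma=\operatorname{dist}(x,\mathbb R_+e),\qquad s=h(x)+\sigma^{21/20}.$$
The function $s$ is convex and nonincreasing along $e$. It satisfies $\sigma^{21/20}\leq s\leq C\sigma$, where $C$ denotes constants depending on $h$. With $z_\pm=\max\{\pm z,0\}$, define
$$U=s-ts^{1/3},\qquad V=(t^2+z_-)^{11/10}-\tfrac{11}{10}\,t^{1/5}z_+\quad(V\text{ for } t>0\text{ only}).$$
Let $M=U$ for $t\leq0$ and $M=\max\{U,V\}$ for $t>0$, and set
$$g=M+\sigma^{6/5}+|x|^{9/5}.$$

*Step 1: the active piece.* Let $t>0$, so that $|z|\leq\sigma\leq s^{20/21}$. If $s^{2/3}\leq t/2$, then $U\leq-\frac12ts^{1/3}$, whereas
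$$V>-\tfrac{11}{10}t^{1/5}s^{20/21}\geq-\tfrac{11}{10}t^{79/70}s^{1/3}.$$
So $V>U$ for small $x$. If $s^{2/3}\geq2t$, then $U\geq s/2$ and $V\leq2^{11/10}s^{22/21}$. So $U>V$ for small $x$.

The open sets $\Omega_1=\{s^{2/3}>t/2\}$ and $\Omega_2=\{s^{2/3}<2t\}$ cover the punctured ball. We have $M=U$ near each point of $\Omega_1\setminus\Omega_2$, $M=V$ near each point of $\Omega_2\setminus\Omega_1$, and $M=\max\{U,V\}$ on $\Omega_1\cap\Omega_2$.

*Step 2: first order.* On $\Omega_1$ we have $s>0$ and, almost everywhere,
$$\nabla U=\lambda\nabla s-s^{1/3}e,\qquad\lambda=1-\tfrac13ts^{-2/3}.$$
Here $\frac13\leq\lambda\leq1+\sigma^{3/10}$, because $|t|\leq\sigma$ when $t<0$. Since $\nabla s^\top d\leq h(d)+o(1)$ and $h\geq0$, we get $\nabla U^\top d\leq h(d)+o(1)$ as $x\to0$.

The function $V$ is locally $\mathcal C^{1,1}$ on $\{t>0\}$. On $\Omega_2$ we have $2t>\sigma^{7/10}$, and hence
$$t^{-4/5}\leq2\sigma^{-3/4}. \tag{4}$$
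In particular $t^{-4/5}|z|\to0$, so $\nabla V\to0$ as $x\to0$ in $\Omega_2$.

Thus $g$, which is continuous at $0$, is Lipschitz near $0$ and satisfies $\overline{\mathcal D}g(0;\cdot)\leq h$. Moreover $g(0)=0$ and $g\geq U=h+o(|x|)$. By (2), $g$ is regular and $\overline{\mathcal D}g(0;\cdot)=h$.

*Step 3: second order.* Fix a unit vector $d$. Along segments parallel to $d$ in $\Omega_1$ we have, as measures,
$$\partial_d^2U=\lambda\,\partial_d^2s-\tfrac23s^{-2/3}(e^\top d)\,\partial_ds+\tfrac29ts^{-5/3}(\partial_ds)^2 .$$
The first term is nonnegative. Also $s^{-2/3}\leq\sigma^{-7/10}$, and $|t|s^{-5/3}\leq\sigma^{-3/4}$ when $t<0$. Hence $\partial_d^2U\geq-C\sigma^{-3/4}$. If $d=\pm e$ and $t\geq0$, all three terms are nonnegative, because $\partial_es\leq0$.

The function $V$ is convex on $\{t>0,\ z<0\}$. For $z>0$ it satisfies $V_{tt}\geq0$, $V_{zz}=0$ and $|V_{tz}|\leq t^{-4/5}$. By (4), $\partial_d^2V\geq-C\sigma^{-3/4}$ on $\Omega_2$, and $\partial_e^2V\geq0$.

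The convex function $\sigma^{6/5}$ satisfies, almost everywhere,
$$\partial_d^2\sigma^{6/5}\geq\tfrac6{25}\sigma^{-4/5}\ \ (t<0),\qquad\partial_d^2\sigma^{6/5}\geq\tfrac6{25}\big(1-(e^\top d)^2\big)\sigma^{-4/5}\ \ (t>0).$$
Since $4/5>3/4$, it absorbs all the negative terms in a ball whose radius depends on $d$. This includes $d=\pm e$, for which negative terms occur only where $t<0$.

Maxima preserve convexity. By Step 1, $M+\sigma^{6/5}$ is therefore convex on all segments parallel to $d$ in this ball that miss $0$. By continuity it is convex on those through $0$ as well. The term $|x|^{9/5}$ now gives $\underline{\mathcal D}^2g(0;d)=+\infty$.

*Step 4: negative values.* Let $x=te+\varepsilon t^{3/2}e'$ with $t>0$. Fix $\varepsilon>0$ so small that $s^{2/3}<t/2$ at these points. Near each of them $M=V$ and $g$ is smooth. Finally,
$$g(x)=-\tfrac{11}{10}\varepsilon t^{17/10}+O(t^{9/5})<0$$
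for small $t$. □

**Theorem 3** *Let $m\geq2$ and let $f$ be regular. If a) or b) of Theorem 2 fails, then some regular function with the same pure derivatives as $f$ has no local minimum at $0$. If $\overline{\mathcal D}f(0;\cdot)=0$, this function can be taken in $\mathcal C^{1,1-}$.*

**Proof:** Write $h$, $\underline q$, $\overline q$ for $\overline{\mathcal D}f(0;\cdot)$, $\underline{\mathcal D}^2f(0;\cdot)$, $\overline{\mathcal D}^2f(0;\cdot)$. If a) fails, $f$ itself has no local minimum at $0$. So let $h\geq0$, and put
$$N=\{h=0\},\qquad L=N\cap(-N),\qquad Z=\{\overline q<+\infty\}.$$
The function $h$ is constant along the subspace $L$, and $Z\subseteq L$ by (3).

It suffices to find a regular $g$ and points $x_k\to0$ with $g(x_k)<g(0)$, such that $g$ is smooth on an open set whose closure contains $0$ and
$$\overline{\mathcal D}g(0;\cdot)=h,\qquad\underline{\mathcal D}^2g(0;\cdot)\geq\underline q,\qquad\overline{\mathcal D}^2g(0;\cdot)\leq\overline q. \tag{5}$$
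Indeed Lemma 3, with $\mathcal A_j=\mathcal A_j(f)$ and $S=\pm d\odot d$, then turns the inequalities into equalities.

In the first two cases below we find unit vectors $d_j\in N$ and symmetric matrices $A_j$ with
$$A_j[d_j,d_j]\leq-1/j,\qquad\underline q(v)\leq\liminf_jA_j[v,v]\leq\limsup_jA_j[v,v]\leq\overline q(v)\quad\text{for all } v. \tag{6}$$
Every sequence $A_j^0\in\mathcal A_j(f)$ has the second of these properties.

*Case 1: $\underline q(d)\leq0$ for some unit $d\in N$.* Choose $A_j^0\in\mathcal A_j(f)$ with $A_j^0[d,d]\leq1/j$. Take $d_j=d$ and $A_j=A_j^0-(2/j)I$.

From now on $\underline q>0$ on $N\setminus\{0\}$. The parallelogram identity in $L$ then shows that $Z$ is a subspace. Since b) fails, $Z\neq N$.

*Case 2: $Z\neq\{0\}$ or $h=0$.* Let $Y=Z$ if $Z\neq\{0\}$, and otherwise let $Y$ be any line through $0$. Then $Z\subseteq Y\subseteq L$ and $Y\neq N$. So there are unit vectors $d\in Y$ and $e\in N\cap Y^\perp$. Define
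$$M_j[v,v]=j\operatorname{dist}(v,Y)^2-(d^\top v)(e^\top v).$$
This form vanishes on $Y$. At each $v\notin Y$ it is positive for large $j$, and there $\overline q(v)=+\infty$. It is negative at $d+e/(2j)\in N$; let $d_j$ be this vector normalized. Then $A_j=A_j^0+\lambda_jM_j$ satisfies (6) if $\lambda_j>0$ is large enough.

In Cases 1 and 2, let $g_1$ and $r_j$ be given by Lemma 2 for the sequence $A_j$. Let $\Lambda$ be a Lipschitz constant of $h$, let $\rho$ be a smooth probability density supported in the unit ball, and put
$$\tau(x)=\operatorname{dist}(x,L)^4,\qquad\tilde h(x)=\int h\big(x+\tau(x)\omega\big)\rho(\omega)\,d\omega+\Lambda\tau(x).$$
For $|\omega|\leq1$, the function $h(x+\tau\omega)+\Lambda\tau$ is the maximum over $p\in\partial f(0)$ of the convex functions $p^\top x+(\Lambda+p^\top\omega)\tau$. So $\tilde h$ is convex, and $0\leq\tilde h-h\leq2\Lambda|x|^4$. It is constant along $L$ and smooth off $L$, and it is zero if $L=\mathbb R^m$.

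Since $\overline q=+\infty$ off $L$, the regular function $g=\tilde h+g_1$ satisfies (5). Moreover
$$g(r_jd_j)\leq2\Lambda r_j^4-\frac{r_j^2}{2j}<0=g(0)$$
for large $j$. If $h=0$, then $g=g_1\in\mathcal C^{1,1-}$.

*Case 3: $Z=\{0\}$ and $h\ne0$.* Here $N\neq\{0\}$ and $\overline q=+\infty$ off $0$. The function of Proposition 3 has all the required properties. □

Theorems 2 and 3 prove statement i) of the introduction. By Proposition 2 ii), regularity is automatic for strongly semicontinuous functions whose lower pure derivatives never equal $-\infty$. It is also automatic in the following situation.

**Corollary 1** *Let $m\geq2$, and let $f$ be strongly semicontinuous with $\overline{\mathcal D}f(0;\cdot)=0$. Its pure derivatives force a minimum, within the strongly semicontinuous functions, if and only if $f$ is $\mathcal C^{1,1}$ near $0$ and $\underline{\mathcal D}^2f(0;d)>0$ for all $d\neq0$.*

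**Proof:** By polarization and Proposition 1, all upper and lower pure second-order derivatives are finite exactly when the distributional Hessian is bounded near $0$. Apply Proposition 2 ii) and Theorems 2 and 3. □

We now turn to the mixed derivatives, and abbreviate $B(d,v)=\underline{\mathcal D}^2f(0;d,v)$.

**Lemma 4** *Let $F$ be a convex polyhedral cone. Suppose that for all $d\in F\setminus\{0\}$ and $w\in F$ there is $t>0$ with $B(d,d+tw)>0$. Then there are $c>0$, finitely many pairs $(d_i,v_i)$ and reals $b_i<B(d_i,v_i)$ such that, for every symmetric $A$,*
$$A[d_i,v_i]\geq b_i\ \text{ for all } i\quad\Longrightarrow\quad A[x,x]\geq c|x|^2\ \text{ for all } x\in F. \tag{7}$$

**Proof:** By Carathéodory's theorem, $F$ is a finite union of cones generated by linearly independent vectors. So we may assume that $F$ has independent generators $u_1,\dots,u_k$. We use induction on $k$, the case $k=0$ being trivial. By the induction hypothesis, finitely many inequalities of the required kind ensure $A[w,w]\geq0$ on all proper faces of $F$.

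Fix a unit vector $d=\sum a_lu_l\in F$. Taking $w=0$ and $w=u_l$ in the hypothesis, we find $t_l>0$ and $b>0$ with $b<B(d,d)$ and $b<B(d,d+t_lu_l)$ for all $l$. Impose
$$A[d,d]\geq b,\qquad A[d,d+t_lu_l]\geq b\quad(l=1,\dots,k).$$

For $x=\sum\xi_lu_l\in F$ near $d$, put $\lambda=\min\{\xi_l/a_l:a_l>0\}$ and $w=x/\lambda-d$. Then $w$ lies in a proper face of $F$, and $\lambda\to1$, $w\to0$ as $x\to d$. So in a neighbourhood of $d$ in $F$, independent of $A$, we have $\lambda\geq1/2$ and $d+2w$ is a convex combination of $d$ and the vectors $d+t_lu_l$. In this neighbourhood
$$A[x,x]=\lambda^2\big(A[d,d+2w]+A[w,w]\big)\geq b/4 .$$
Finitely many such neighbourhoods cover the unit vectors of $F$. □

For the converse we need a sequential form of lexicographic separation, which goes back to Hammer [8].

**Lemma 5** *Let $C\ni0$ be a convex cone, not necessarily closed, in a Euclidean space, and let $S_0\notin C$. There is a sequence $M_j$ with $\langle M_j,S_0\rangle<0$ for all $j$ such that, for each $S\in C$, $\langle M_j,S\rangle\geq0$ for all large $j$.*

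**Proof:** We use induction on the dimension. If $S_0$ is not in the closure of $C$, a constant sequence works. Otherwise $S_0$ is a boundary point, and some $M\neq0$ is nonnegative on $C$ and orthogonal to $S_0$. The induction hypothesis, applied to $C\cap M^\perp$ in $M^\perp$, gives vectors $M_j'$, which we normalize. Take $M_j=jM+M_j'$. □

**Proposition 4** *Let $d\neq0$ and $w$ satisfy $B(d,d+tw)\leq0$ for every $t>0$. There is $g\in\mathcal C^{1,1-}$ with $g(0)=0$, $\nabla g(0)=0$ and $\beta_g=\beta_f$ that is negative at points of $\mathbb R_+d+\mathbb R_+w$ arbitrarily close to $0$.*

**Proof:** By Lemmas 2 and 3, it suffices to find matrices $A_j$ and vectors $d_j\in\mathbb R_+d+\mathbb R_+w$ such that $A_j[d_j,d_j]<0$ and $\liminf\langle A_j,S\rangle\geq\beta_f(S)$ for all $S$. If $B(d,d)\leq0$, use the matrices of Case 1 in the proof of Theorem 3.

Let $B(d,d)>0$. Then $B(d,d+tw)=-\infty$ for every $t>0$. Otherwise superadditivity would give
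$$B(d,d+\theta tw)\geq(1-\theta)B(d,d)+\theta B(d,d+tw)>0$$
for small $\theta>0$.

The cone $C_0=\{\beta_f>-\infty\}$ contains $d\odot d$. If $d\odot w$ belonged to $C=C_0+\mathbb R\,(d\odot d)$, then $d\odot(\mu d+w)$ would belong to $C_0$ for large $\mu$, which we have just excluded.

Apply Lemma 5 to $C$ and $S_0=d\odot w$. After discarding finitely many terms, we have $M_j[d,d]=0$ and $M_j[d,w]<0$. Hence $M_j[d_j,d_j]<0$ for $d_j=d+s_jw$ with $s_j>0$ small. Put $A_j=A_j^0+\lambda_jM_j$, where $A_j^0\in\mathcal A_j(f)$ and $\lambda_j>0$ is so large that $A_j[d_j,d_j]<0$. For $S\in C_0$ the required lower limit inequality holds because $\langle M_j,S\rangle\geq0$ for large $j$. For all other $S$ it is trivial. □

**Theorem 4** *Let $f$ be strongly semicontinuous with $\overline{\mathcal D}f(0;\cdot)=0$. The following are equivalent:*

*i) every strongly semicontinuous function with the same mixed derivatives as $f$ has a local minimum at $0$;*

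*ii) for every $d\neq0$, $\underline{\mathcal D}^2f(0;d,v)>0$ for all $v$ in some neighbourhood of $d$;*

*iii) there are $c>0$, finitely many pairs $(d_i,v_i)$ and reals $b_i<\underline{\mathcal D}^2f(0;d_i,v_i)$ such that (7) holds with $F=\mathbb R^m$.*

*If they hold, $f$ is strongly convex near $0$. If they fail, i) has a counterexample in $\mathcal C^{1,1-}$.*

**Proof:** Suppose that i) has no counterexample in $\mathcal C^{1,1-}$, and fix $d\neq0$. By Proposition 4, for each signed coordinate vector $w$ there is $t>0$ with $B(d,d+tw)>0$. The convex hull of these $2m$ points $d+tw$ is a neighbourhood of $d$, and $B(d,\cdot)>0$ on it by superadditivity. This proves ii). Lemma 4 shows that ii) implies iii).

Assume iii), and let $g$ be strongly semicontinuous with the same mixed derivatives as $f$. The finitely many inequalities in (7) hold eventually for $Hg_n(x)$, so eventually $Hg_n(x)\geq cI$. By Proposition 2 ii), $g$ is continuous near $0$, and $\nabla g_n(0)\to0$. Hence $g$ is strongly convex near $0$, and there $g(x)\geq g(0)+\frac c2|x|^2$. □

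**Example 1** Let $f(x)=\sum_i|x_i|^{3/2}$ and $m\geq2$. Then $Hf[d,v]=\frac34\sum_id_iv_i|x_i|^{-1/2}$, so $B(d,v)=+\infty$ for $d\neq0$ and $v$ near $d$. The mixed derivatives of $f$ force a minimum. By Corollary 1, its pure derivatives do not.

**Example 2** Let $u_0,\dots,u_m$ span $\mathbb R^m$ and have sum zero. For $x=\sum a_iu_i$, Selling's classical identity reads
$$A[x,x]=-\sum_{i<j}A[u_i,u_j](a_i-a_j)^2.$$
So the $m(m+1)/2$ inequalities $\overline{\mathcal D}^2f(0;u_i,u_j)<0$, $i<j$, imply iii).

## 5 Constrained Optimization

We consider the problem
$$P_2)\qquad\min_{x\in K}f(x),$$
where $K$ is a convex polyhedron containing $0$. Near $0$ it coincides with its tangent cone $T$. As in [5, Theorem 9], critical directions are now defined by the lower first-order derivative, and $f$ may be discontinuous at $0$.

**Theorem 5** *Let $f$ be strongly semicontinuous and assume that:*

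*a) $\underline{\mathcal D}f(0;d)\geq0$ for all $d\in T$;*

*b) whenever $d,w\in T$, $d\neq0$ and $\underline{\mathcal D}f(0;d+w)=0$, there is $t>0$ with $\underline{\mathcal D}^2f(0;d,d+tw)>0$.*

*Then there is $\gamma>0$ such that $f(x)\geq f(0)+\gamma|x|^2$ for all $x\in K$ near $0$.*

**Proof:** Cover $T$ by finitely many subcones with independent generators $u_1,\dots,u_k$, and subdivide each according to the order of the coefficients. After relabelling, each piece is generated by the independent vectors $v_l=u_1+\dots+u_l$, $1\leq l\leq k$. It suffices to treat one piece.

On $T$ the function $\underline{\mathcal D}f(0;\cdot)$ is nonnegative and superadditive. So $\underline{\mathcal D}f(0;v_l)$ is nondecreasing in $l$: it is zero for $l\leq l_0$ and positive for $l>l_0$, for some $l_0\in\{0,\dots,k\}$. Let $F$ be the cone generated by $v_1,\dots,v_{l_0}$, with $F=\{0\}$ if $l_0=0$. If $d\in F\setminus\{0\}$, then $\lambda v_{l_0}-d\in T$ for large $\lambda$, and superadditivity gives $\underline{\mathcal D}f(0;d)=0$. By b), Lemma 4 applies to $F$.

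Write a point of the piece as $x=x'+x''$, with $x'\in F$ and $x''$ a nonnegative combination of the $v_l$, $l>l_0$. Both terms are $O(|x|)$. There is $c>0$ such that, eventually in $(n,\xi)$ and for all such $x',x''$,
$$Hf_n(\xi)[x',x']\geq c|x'|^2,\qquad\nabla f_n(\xi)^\top x''\geq c|x''| .$$

Let $x$ be small and $\xi_n\to0$. Apply Taylor's formula to $f_n$ from $\xi_n$ to $\xi_n+x'$, and the mean value theorem from there to $\xi_n+x$. By a) we obtain
$$\liminf_n\big(f_n(\xi_n+x)-f_n(\xi_n)\big)\geq\tfrac c2|x'|^2+c|x''| .$$
If $f$ is upper semicontinuous, choose $\xi_n$ with $f_n(\xi_n)\to f(0)$. If $f$ is lower semicontinuous, choose $\xi_n$ with $f_n(\xi_n+x)\to f(x)$. In both cases the fact recalled in section 2 bounds the left-hand side by $f(x)-f(0)$. □

**Theorem 6** *Let $f$ be Lipschitz near $0$, and suppose that a) or b) of Theorem 5 fails. Then there is $g\in\mathcal C^{1,1-}$, with $\nabla g(0)\in\partial f(0)$ and $\underline{\mathcal D}^2g(0;\cdot,\cdot)=\underline{\mathcal D}^2f(0;\cdot,\cdot)$, that has no local minimum on $K$ at $0$.*

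*Consequently, for $f\in\mathcal C^1$, conditions a) and b) hold if and only if every strongly semicontinuous function with the same mixed derivatives as $f$ has a local minimum on $K$ at $0$.*

**Proof:** We have $\underline{\mathcal D}f(0;u)=\min\{p^\top u:p\in\partial f(0)\}$. If a) fails, choose $p\in\partial f(0)$ and $d\in T$ with $p^\top d<0$. Add $p^\top x$ to the function that Theorem 1 i) provides for $\beta_f$.

Suppose that a) holds and that b) fails for $d,w$. Choose $p\in\partial f(0)$ with $p^\top(d+w)=0$. By a), both $p^\top d$ and $p^\top w$ are nonnegative, so both vanish. Add $p^\top x$ to the function of Proposition 4. Its negative values on $\mathbb R_+d+\mathbb R_+w\subseteq T$ are unchanged.

The last assertion follows from this and Theorem 5, since $\partial f(0)=\{\nabla f(0)\}$ for $f\in\mathcal C^1$. □

**Remark 3** We have not determined the best pointwise test for nonpolyhedral constraints. Nor have we determined exactly when the mixed derivatives force a minimum if $\overline{\mathcal D}f(0;\cdot)$ is not linear.
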